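\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{prop}{Proposition}
\newtheorem*{lem}{Lemma}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{When Failure of Calibration is Typical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oakes, Schervish, and Belot showed in turn that deterministic forecasting systems fail to be calibrated on some, on uncountably many, and on topologically typical binary sequences. We ask how these conclusions are related when the data are known to lie in a given analytic set. If errors are weighted by frequency, they coincide for every countable family of selection rules: either one system is calibrated throughout the set, or the set contains a Cantor set in which every system typically fails. For Belot's unweighted high-low calibration, such a Cantor set exists exactly when failure by some fixed margin is unavoidable, and the three conclusions come apart. For instance, two systems between them handle every sequence with a limiting frequency, but no single system does. Both characterizations rest on a minimax theorem in which closed sets take the place of priors.
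\end{abstract}

\maketitle

\section{Introduction}

Each morning a forecaster announces a probability of snow, and each evening she learns whether it snowed. Her \emph{forecasting system} is a function $F$ from finite binary strings to $[0,1]$, not necessarily computable. She is audited by means of \emph{selection rules}: functions $\delta(w,p)\in\{0,1\}$ that decide whether to count a day on the basis of the past weather $w$ and that day's forecast $p$.

\emph{Notation.} Data sequences $\ba=(a_1,a_2,\ldots)$ are points of Cantor space $\C$, and $B_w$ is the set of those that begin with the string $w$. The forecast for day $k$ is $\pi_k$. We write $N_\delta(n)$ for the number of days $k\le n$ selected by $\delta$, and $D_\delta(n)$ for the sum of the discrepancies $a_k-\pi_k$ over those days.

Following \citet{Dawid85a}, call a system \emph{calibrated} on $\ba$ for a family of rules if $D_\delta(n)/N_\delta(n)\to0$ for each rule in the family that selects infinitely many days. \emph{High-low} calibration is the case of two rules, one selecting the \emph{high} days ($\pi_k\ge\frac12$) and the other the \emph{low} days ($\pi_k<\frac12$). One can also weight each rule by how often it applies, as in the scores of \citet{FV}. Call a system \emph{calibrated in the weighted sense} if $D_\delta(n)/n\to0$ for each rule in the family.

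There are three successively stronger impossibility theorems for high-low calibration. \citet{Oakes} and \citet{Dawid85b} showed that each system fails on some sequence. \citet{Schervish} found uncountably many sequences that defeat all computable systems at once. \citet{Belot13} showed that each system fails on a residual set of sequences. Subsequent work has found ways for forecasters to succeed on all sequences, by randomizing \citep{FV,SSV} or by submitting only to continuous tests \citep{KF}, and has extended the topological argument to other learning problems \citep{Belot20}.

Suppose instead that our forecaster stays deterministic and faces the same audit, but knows something about the climate: the data lie in a nonempty set $A\subseteq\C$. For any notion of calibration, each of the three theorems then becomes a property that $A$ may have or lack.
\begin{itemize}
\item[(O)] Every system fails on some member of $A$.
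\item[(S)] For every countable collection of systems, there are uncountably many members of $A$ on which they all fail.
\item[(B)] There is a nonempty compact $K\subseteq A$ such that every system fails on a residual subset of $K$.
\end{itemize}
We pass to a subset in (B) so that, like (O) and (S), it is preserved when $A$ is enlarged. Any one sequence can be forecast perfectly, so the set $K$ has no isolated points and is a Cantor set. By the Baire category theorem, (B) implies (S), which implies (O).

Do the converses hold? That is, is Belot's argument, run inside a suitable Cantor set, the \emph{only} reason that calibration can be impossible? The purpose of this note is to answer this question for all analytic $A$, and so for all Borel $A$.

For weighted calibration the answer is yes, for every countable family of rules (Proposition~\ref{weighted}). For high-low calibration the answer is yes up to an arbitrarily small error: (B) holds exactly when failure by some fixed margin is unavoidable on $A$ (Proposition~\ref{highlow}). The margin is needed. The sequences with a limiting frequency satisfy (O) but not (S) (Proposition~\ref{two}), and there is a Borel set that satisfies (S) but not (B) (Proposition~\ref{many}). Both characterizations depend on a minimax theorem that identifies the error unavoidable on $A$ with the error typical in its worst compact subsets (Proposition~\ref{minimax}).

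\section{Errors, Analytic Sets, and Determined Games}

Fix a finite nonempty set $S$ of selection rules. To treat both kinds of calibration together, put $L_\delta(n)=N_\delta(n)$ in the unweighted case and $L_\delta(n)=n$ in the weighted case. The \emph{error} of $F$ on $\ba$ and the \emph{unavoidable error} on $A$ are
\[
e(F,\ba)=\max_{\delta\in S}\,\limsup_{n\to\infty}\frac{|D_\delta(n)|}{L_\delta(n)},
\qquad
v(A)=\inf_F\,\sup_{\ba\in A}e(F,\ba),
\]
where a rule with bounded $L_\delta$ contributes zero. For $\varepsilon>0$ and $c\in\mathbb N$, let $G(F,\varepsilon,c)$ be the closed set of sequences along which the forecasts of $F$ satisfy
\begin{equation}\label{good}
|D_\delta(n)|\le\varepsilon L_\delta(n)+c\qquad\text{for all $n$ and all $\delta\in S$,}
\end{equation}
and let $G(F,\varepsilon)=\bigcup_cG(F,\varepsilon,c)$. Then
\begin{equation}\label{sandwich}
\{\ba:e(F,\ba)<\varepsilon\}\subseteq G(F,\varepsilon)\subseteq\{\ba:e(F,\ba)\le\varepsilon\}.
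\end{equation}
Altering $m$ forecasts changes each $N_\delta(n)$ by at most $m$ and each $D_\delta(n)$ by at most $2m$. So it leaves the error unchanged, and preserves \eqref{good} with a larger $c$. This allows us to use identification by enumeration \citep{Gold}.

\begin{lem}
Given $\varepsilon>0$ and systems $F_1,F_2,\ldots$, there is a system $F$ with $\bigcup_iG(F_i,\varepsilon)\subseteq G(F,\varepsilon)$.
\end{lem}

\begin{proof}
List the pairs $(i,c)$. Each day, $F$ finds the first pair such that the record of $F_i$ has so far obeyed \eqref{good} with constant $c$, and copies $F_i$. Suppose that $\ba$ lies in the union, and let $(i,c)$ be the first pair with $\ba\in G(F_i,\varepsilon,c)$. Each earlier pair is eventually refuted, so $F$ copies $F_i$ on all but finitely many days.
\end{proof}

We need a little descriptive set theory \citep{Kechris95}. A property is \emph{typical} in a compact set $K$ if it holds on a residual subset of $K$, that is, outside a countable union of sets nowhere dense in $K$. A subset of $\C$ is \emph{analytic} if it is the projection of a closed subset of $\C\times\mathbb N^{\mathbb N}$. Every Borel set is analytic. Finally, consider an infinite two-player game of perfect information with countably many options at each move. If the plays won by one of the players form a $G_\delta$ set (a countable intersection of open sets), then one of the players has a winning strategy \citep{Wolfe}.

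The closest general result to our minimax theorem is due to \citet{Solecki}: an analytic set that cannot be covered by countably many members of a given family of closed sets has a $G_\delta$ subset that cannot be so covered. In general this subset cannot be taken compact (try covering the irrationals by closed nowhere dense sets). We will argue directly, using two known devices. One is a game in which a player gradually reveals a witness to membership in an analytic set \citep[see][]{Kechris77,Sabok}. The other is to extract a compact set from a winning strategy by allowing the opponent only finitely many options at each move \citep[compare][]{FZ}.

\section{Unavoidable Error is Somewhere Typical}

For nonempty compact $K$, let $e_{\mathrm{typ}}(F,K)$ be the supremum of those $t\ge0$ such that $e(F,\ba)\ge t$ for typical $\ba\in K$.

\begin{prop}\label{minimax}
Let $S$ be a finite set of selection rules and let $A$ be a nonempty analytic set. For both weighted and unweighted error,
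\[
\inf_F\,\sup_{\ba\in A}e(F,\ba)=\sup_K\,\inf_F e_{\mathrm{typ}}(F,K),
\]
where $K$ ranges over the nonempty compact subsets of $A$.
\end{prop}

\begin{proof}
Residual subsets of $K$ are nonempty, so the right side is at most $v(A)$. For the converse, let $0<t<\varepsilon<v(A)$. We will find a $K$ in which every system typically has error at least $t$.

\emph{Finite menus.} Put $\eta=\varepsilon-t$. For each string $w$, sort the numbers $p\in[0,1]$ into finitely many classes according to the value of $\lfloor p/\eta\rfloor$ and the values $\delta(w,p)$, $\delta\in S$. Let the menu $P_w$ consist of one member of each class. Replacing each forecast $F(w)$ by the member of $P_w$ in its class gives a system $\widetilde F$ for which the same days are selected and no forecast has moved by more than $\eta$. Hence $G(F,t)\subseteq G(\widetilde F,\varepsilon)$.

\emph{The game.} Let $A$ be the projection of the closed set $Z$. Each day, Forecaster chooses a forecast from $P_w$, where $w$ is the weather so far. Nature then chooses the day's weather, and either passes or appends one natural number to an auxiliary sequence $y$. Nature wins if:
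\begin{itemize}
\item[(i)] she appends infinitely often;
\item[(ii)] at each stage, the weather and the numbers played so far can be extended to a member of $Z$; and
\item[(iii)] $\max_{\delta\in S}\bigl(|D_\delta(n)|-\varepsilon L_\delta(n)\bigr)$ is unbounded above.
\end{itemize}
These are $G_\delta$ conditions, so the game is determined. Since $Z$ is closed, (i) and (ii) imply that $\ba\in A$.

Suppose that Forecaster has a winning strategy $\sigma$. There are countably many positions $x$ that can be reached at the end of a day when she follows $\sigma$, including the empty position. For each, let $F_x$ be a system that reproduces the forecasts made in $x$ along the weather of $x$, and afterwards follows $\sigma$ on the assumption that Nature always passes. We claim that $A\subseteq\bigcup_xG(F_x,\varepsilon)$.

If not, take $(\ba,y)\in Z$ with $\ba$ outside this union, and let Nature play the weather $\ba$ against $\sigma$ as follows. From a position $x_i$ in which she has revealed $i$ terms of $y$, she passes until the quantity in (iii) exceeds $i$. This must happen, since $\ba\notin G(F_{x_i},\varepsilon)$. The next day she reveals one more term, reaching $x_{i+1}$. Starting from the empty position, this defeats $\sigma$. So the claim holds. But then the Lemma and \eqref{sandwich} give $v(A)\le\varepsilon$, which is false.

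Nature therefore has a winning strategy. Since the menus are finite, the plays in which she follows it are the paths through a finitely branching tree. Their data sequences form a compact set $K_0\subseteq A$. For any $F$, the play in which Forecaster uses $\widetilde F$ yields a member of $K_0$ outside $G(\widetilde F,\varepsilon)$, and so outside $G(F,t)$.

\emph{Pruning.} Call a set \emph{small} if it is contained in some $G(F,t)$. Countable unions of small sets are small, by the Lemma, and $K_0$ is not small. Obtain the compact set $K$ by deleting from $K_0$ every $B_w$ for which $K_0\cap B_w$ is small. Then $K_0\setminus K$ is small, so $K$ is nonempty. Moreover, if $K\cap B_w$ is small then so is $K_0\cap B_w$, and hence $K\cap B_w$ is empty. It follows that each of the closed sets $K\cap G(F,t,c)$ is nowhere dense in $K$. By \eqref{sandwich}, every $F$ has error at least $t$ on typical members of $K$.
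\end{proof}

So when (B) fails, there are systems with arbitrarily small error throughout $A$. In the weighted case they can be assembled into a system with no error at all.

\begin{prop}\label{weighted}
Let $A$ be a nonempty analytic set. For weighted calibration with respect to any countable family of selection rules, (O), (S), and (B) are equivalent.
\end{prop}

\begin{proof}
Suppose that (B) fails. Write the family as an increasing union of finite sets $S_j$. By Proposition~\ref{minimax}, there is for each $j$ a system $F_j$ whose weighted error for $S_j$ is less than $2^{-j}$ throughout $A$. Write $D^j_\delta$ for its discrepancy sums.

For $m\ge1$, let epoch $m$ consist of the days $k$ with $2^m<k\le2^{m+1}$. On such a day, say that $j\le m$ is \emph{in good standing} if
\[
|D^j_\delta(n)|\le2^{-j}n\qquad\text{for all $\delta\in S_j$ and all $n$ with $2^m\le n<k$.}
\]
Let $F$ copy $F_j$ for the largest $j$ in good standing, and forecast $\frac12$ when there is none. Good standing cannot be regained within an epoch, so the days of the epoch on which a given $F_j$ is copied form an interval. If $(s,n]$ is a nonempty initial part of that interval and $\delta\in S_j$, then
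\[
|D^j_\delta(n)-D^j_\delta(s)|\le|D^j_\delta(n-1)|+|D^j_\delta(s)|+1\le2^{m+2-j}+1.
\]

Fix $\ba\in A$, a rule $\delta$, and any $J$ with $\delta\in S_J$. For large $m$, the index $J$ is in good standing throughout epoch $m$, so only indices $j\ge J$ are copied. Summing over them, we find that for every $n$ in the epoch the record of $F$ satisfies
\[
|D_\delta(n)-D_\delta(2^m)|\le2^{m+3-J}+m.
\]
Since $J$ can be taken arbitrarily large, the maximum of the left side over the epoch is $o(2^m)$. Summing over epochs gives $D_\delta(n)=o(n)$. So (O) fails.
\end{proof}

In particular, countably many systems can always be merged into one that is calibrated in the weighted sense wherever any of them is: the union of their sets of successes is Borel and does not satisfy (S).\footnote{\citet{FH} combine finitely many forecasters for a different purpose, that of improving on their Brier scores. To make the result calibrated as well, they either randomize or pass to continuous calibration.}

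\section{High-Low Calibration}

From now on $S$ consists of the high and low rules and error is unweighted. We write $h(n)$ for the number of high days among the first $n$.

Changing systems is now risky. A forecaster who has seldom issued a high forecast may begin to copy one who has often done so. A run of bad high days that hardly shows in the second record can then ruin the first. The next proof finds times at which it is safe to change.

\begin{prop}\label{highlow}
Let $A$ be a nonempty analytic set. For high-low calibration, (B) holds if and only if $v(A)>0$. Indeed, if $v(A)=0$, then for every nonempty compact $K\subseteq A$ some system is high-low calibrated on typical members of $K$.
\end{prop}

\begin{proof}
If $v(A)>0$, then (B) follows from Proposition~\ref{minimax}. So let $v(A)=0$ and fix $K$. In this proof, all strings and their extensions are initial segments of members of $K$. Call $(w,F)$ a \emph{certificate of level $\varepsilon$} if $K\cap B_w\subseteq G(F,\varepsilon,c)$ for some $c$. Say that certificates of a given kind are \emph{dense above} $w$ if every extension of $w$ has an extension that carries one. For each $\varepsilon>0$, the set $K$ is contained in some $G(F,\varepsilon)$. So by the Baire category theorem, certificates of every level are dense above every string.

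\emph{Safe times.} Let $\mathcal F$ denote one of three classes: the systems that are always low, the systems that are always high, or all systems. A rule is \emph{active} if it can select a day for some member of $\mathcal F$. We claim that every string has an extension $w_0$ for which we can choose $\mathcal F$ and $\beta\in(0,\frac14]$ so that:
\begin{itemize}
\item[(a)] certificates of every level with systems in $\mathcal F$ are dense above $w_0$;
\item[(b)] if $(w,F)$ is a certificate of level $\beta$, with $w$ extending $w_0$ and $F\in\mathcal F$, then every extension of $w$ has arbitrarily long extensions $u$ along which the record of $F$ satisfies $N_\delta(|u|)\ge\beta|u|$ for each active $\delta$.
\end{itemize}
If (a) holds at some extension for one of the two one-sided classes, we are done, since (b) is then trivial. Otherwise, extending twice, we find $w_0$ and $\beta\le\frac14$ such that no extension of $w_0$ carries a certificate of level $2\beta$ with a one-sided system. Let $\mathcal F$ be the class of all systems, so that (a) holds.

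To check (b), let $w'$ be any extension of $w$. Suppose that $h(|u|)\le\beta|u|$ along every extension $u$ of $w'$. Replace the high forecasts of $F$ by $0$. The resulting system is always low, and on $K\cap B_{w'}$ its discrepancy sum after $n$ days has absolute value at most $\beta n+c+h(n)\le2\beta n+c+|w'|$. This contradicts the choice of $w_0$. So $w'$ has an extension $u_1$ along which the proportion of high days exceeds $\beta$. Replacing low forecasts by $1$, we see likewise that $u_1$ has an extension $u_2$ along which the proportion of low days exceeds $\beta$.

Along $u_2$, take the first $n\ge|u_1|$ with $h(n)\le(1-\beta)n$. Either $n=|u_1|$, or $h(n)>(1-\beta)(n-1)\ge\beta n$. In both cases high days and low days each number at least $\beta n$. Since $w'$ can be taken arbitrarily long, (b) follows.

\emph{Changing systems.} Let $(w,F)$ be a certificate of level $\varepsilon\le\beta$, with $w$ extending $w_0$ and $F\in\mathcal F$. A \emph{successor} of it is a certificate $(u,F'')$ of level $\varepsilon/2$ such that $u$ properly extends $w$, $F''\in\mathcal F$, the first $|u|$ forecasts of $F''$ along $u$ agree with those of $F$, and the record of $F''$ satisfies
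\begin{equation}\label{safe}
|D''_\delta(m)|\le(7\varepsilon/\beta)\,N''_\delta(m)\qquad\text{for all $m\ge|u|$ and $\delta\in S$}
\end{equation}
throughout $K\cap B_u$.

Successors are dense above $w$. For, given an extension of $w$, use (a) to extend it to $w'$ carrying a certificate $(w',F')$ of level $\varepsilon/2$ with $F'\in\mathcal F$. Let $c$ be a constant that serves for both certificates. Use (b), for the system $F$, to extend $w'$ properly to $u$ of length $n\ge c/\varepsilon$. Let $F''$ copy $F$ for $n$ days and $F'$ thereafter. It differs from $F'$ on at most $n$ days, so $(u,F'')$ has level $\varepsilon/2$. For active $\delta$ and $m\ge n$ we have $N'_\delta(m)\le n+N''_\delta(m)$, and so
\[
|D''_\delta(m)|\le|D_\delta(n)|+|D'_\delta(n)|+|D'_\delta(m)|\le\varepsilon N''_\delta(m)+3\varepsilon n+3c.
\]
Since $c\le\varepsilon n$ and $\beta n\le N''_\delta(m)$, this gives \eqref{safe}. For an inactive rule, both sides of \eqref{safe} vanish.

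\emph{Assembly.} Start with a certificate $(w_1,F_1)$ of level $\beta$, with $w_1$ extending $w_0$ and $F_1\in\mathcal F$. Grow a tree of certificates from it: to obtain the children of $(w,F)$, choose one successor at each minimal string that carries a successor. These strings are pairwise incomparable, and their basic open sets cover a dense open subset of $K\cap B_w$. So a typical $\ba\in K\cap B_{w_1}$ passes through an infinite branch $(w_1,F_1),(w_2,F_2),\ldots$ of the tree.

Let $F^*$ begin by copying $F_1$, and thereafter copy the system of the deepest certificate that the data have reached. Along such an $\ba$, induction shows that the first $|w_{j+1}|$ forecasts of $F^*$ are those of $F_j$. By \eqref{safe}, for $|w_{j+1}|\le m\le|w_{j+2}|$ the mean discrepancies of $F^*$ are at most $7\cdot2^{1-j}$ in absolute value. So $F^*$ is calibrated on $\ba$.

We have shown that every string has an extension $w$ such that some system is calibrated on typical members of $K\cap B_w$. Take the minimal strings with this property, and follow a corresponding system once the data reach one of them. The resulting system is calibrated on typical members of $K$.
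\end{proof}

The criterion is not one of size. The constant forecast $\frac12$ is calibrated on every concatenation of blocks containing $m$ zeros and $m$ ones, and these sequences form a set whose Hausdorff dimension tends to one with $m$. On the other hand, the sequences that vanish outside the intervals $(n_j,jn_j]$, where $n_{j+1}>j^2n_j$, form a set of Hausdorff dimension zero. By making it snow on just the low days in those intervals, Nature forces an error of at least $\frac12$. So this set satisfies (B).

It remains to separate the three properties. Call a sequence \emph{Bernoulli} if, for some $p\in(0,1)$, every finite string occurs in it with limiting frequency equal to its probability under independent tosses of a coin of bias $p$.

\begin{prop}\label{two}
There are two systems such that, on each sequence with a limiting frequency of snow, one of them is high-low calibrated. But no single system is high-low calibrated even on all Bernoulli sequences. So (O) does not imply (S).
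\end{prop}

\begin{proof}
Let $f_k$ be the frequency of snow before day $k$, with $f_1=0$, and suppose that $f_k\to p$. The forecasts $\max(f_k,\frac12)$ are all high, and tend to $p$ if $p\ge\frac12$. The forecasts $\min(f_k,\frac12-\frac1{2k})$ are all low, and tend to $p$ if $p\le\frac12$. This proves the first assertion.

Suppose that $F$ is calibrated on all Bernoulli sequences. Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$. Nature will choose $p_k$ on the basis of the past, and make it snow on day $k$ if $U_k<p_k$.

Consider first any policy that, after a given initial string, uses a fixed $p\in(0,1)$ on all but finitely many days. Almost surely the result is Bernoulli, so that $F$ is calibrated on it. By the strong law for martingales, almost surely the frequency of snow tends to $p$ along the high days if these are infinite in number, and likewise along the low days. Hence almost surely there are only finitely many high days if $p<\frac12$, and only finitely many low days if $p>\frac12$.

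Now let Nature proceed in stages $j=1,2,\ldots$, each of two parts.
\begin{itemize}
\item[(i)] She uses $p_k=\frac12-\frac1{j+2}$, for at least one day, until she reaches a day $n_j$ with $h(n_j)+1\le n_j/j$.
\item[(ii)] She uses $p_k=0$ on high days and $p_k=\frac12+\frac1{j+2}$ on low days, until there have been $M_j=3(h(n_j)+1)$ further high days.
\end{itemize}
By the previous paragraph, each part almost surely ends. (For (ii), apply it to the policy that uses $0$ on the next $M_j$ high days and $\frac12+\frac1{j+2}$ on all other days.) At the end of stage $j$, the mean discrepancy on high days is at most
\[
\frac{h(n_j)-M_j}{2\,(h(n_j)+M_j)}\le-\frac14.
\]
So almost surely $F$ is not calibrated on the resulting sequence $\ba$.

But for $n_j\le n<n_{j+1}$, the number of days $k\le n$ with $p_k=0$ is at most $h(n_j)+M_j\le4n/j$. These days therefore have density zero, and along the other days $p_k\to\frac12$. For each rational $\eta\in(0,\frac12)$, the days with $|U_k-\frac12|\le\eta$ almost surely have density $2\eta$. It follows that almost surely $\ba$ differs only on a set of density zero from the fair coin sequence that has snow when $U_k<\frac12$. So $\ba$ is almost surely Bernoulli, a contradiction.
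\end{proof}

This recalls the non-union theorem of inductive inference \citep{BB}, although here computability plays no part. The last example shows that even countably many systems may not be enough to remove an arbitrarily small error.

\begin{prop}\label{many}
There is a Borel set $A$ with $v(A)=0$ that satisfies (S) for high-low calibration. So (S) does not imply (B).
\end{prop}

\begin{proof}
Divide the days into rounds $t=1,2,\ldots$. If round $t$ begins on day $n$, put $b=2^{t+1}n$ and $W=tb$. The round consists of an \emph{opening} of $t^2W$ days, then $t$ \emph{windows} of $W$ days each, then a \emph{closing} of $t^3W$ days. Let $F_i$ forecast $\frac12$ in the $i$th window of each round that has one, $1$ in closings, and $0$ on all other days. Put
\[
A=\{\ba:e(F_i,\ba)\le2^{-i}\text{ for all }i\ge1\}.
\]
This set is Borel, and $v(A)=0$.

Given systems $M_1,M_2,\ldots$, we construct a member of $A$ on which they all fail. This suffices for (S): if there were only countably many such members, we could add to the list a perfect forecaster for each of them.

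\emph{The construction.} Assign each round a \emph{target} $M_r$, in such a way that each $r$ is assigned infinitely often. Keep a counter $k_r$, initially equal to $r$. Say that the target \emph{commits} in an interval of days if its cumulative number of high days more than doubles over that interval. In the following description of round $t$, `high' and `low' refer to the target's forecasts.

There is no snow in the opening. Window $i$ is played \emph{normally} by making exactly $\lfloor(\frac12-2^{-i})s\rfloor$ of its first $s$ high days snowy, for every $s$, and doing the same for its low days. The first $\min(k_r,t)$ windows are played normally. If the target commits in one of them, the remaining windows are also played normally. Otherwise the round is \emph{spoiled}: any remaining windows are snowless, and $k_r$ is increased by one. In the closing it snows every day, except on the first $b$ high days.

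\emph{The sequence lies in $A$.} Fix $i$. Window $i$ is played abnormally only in a spoiled round with $k_r<i$. This can happen only for $r<i$, and only finitely often for each such $r$. So consider a late round $t$, in which window $i$ is normal.

The low forecasts of $F_i$ are exactly right in the opening, and err on at most $tW$ days afterwards. So at every moment, the round's contribution to the low discrepancy sum of $F_i$ is at most $1/t$ times its contribution to the number of low days. As for high forecasts, the first $s$ days of window $i$ contribute at most $2^{-i}s+2$ in absolute value, and the closing contributes at most $b=W/t$. So at every moment, the round's contribution to the high discrepancy sum is at most $2^{-i}+1/t$ times its contribution to the number of high days, plus $2$. Each completed round supplies more than $2^t$ high days, so the additive constants are negligible. Thus $e(F_i,\ba)\le2^{-i}$.

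\emph{Each $M_r$ fails.} Suppose that $M_r$ is calibrated, and write $D$ for its high discrepancy sum. Suppose that it commits in an interval $(s,s']$ in which its mean discrepancy on high days is at most $-x$, where $x>0$. Then
\[
|D(s)|+|D(s')|\ge x\,(h(s')-h(s))>x\,h(s')/2,
\]
so $|D|/h>x/4$ at one of the two endpoints. For fixed $x$, this can happen in only finitely many rounds. We may take $x=2^{-i}$ for a normal $i$th window, and $x=\frac12$ for any interval whose high days are all snowless.

If $k_r$ had a final value $k$, then $M_r$ would commit in a normal window of index at most $k$ in all its late rounds, which we have just excluded. So infinitely many of its rounds are spoiled. In all but finitely many of these, it commits neither in the opening nor in any window, and so enters the closing with at most $2^{t+1}(n-1)<b$ high days behind it. If it then issues $b$ high forecasts in the closing, it commits in an interval whose high days are all snowless. This too happens only finitely often.

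So in infinitely many of its rounds, $M_r$ issues fewer than $b$ high forecasts in the closing. All the low days of such a closing are snowy, so the low discrepancy sum rises during it by at least $(t^3W-b)/2$. But only $(1+o(1))\,t^3W$ days have passed in all by the end of the round. So the mean discrepancy on low days does not tend to zero, a contradiction.
\end{proof}

\section{Priors, Category, and Guarantees}

\citet{Belot13} found it troubling that a Bayesian forecaster must be certain of a success that is topologically rare. Critics of this style of argument have doubted that meagreness should have any bearing on credence. They point out, for example, that topological standards have extreme consequences for beliefs about relative frequencies \citep{CKSSS}.

Our results give something to each side. A forecaster who is entitled to assume that frequencies converge does escape Belot's conclusion. By the Lemma and Proposition~\ref{two}, her unavoidable high-low error is zero. So by Proposition~\ref{highlow}, in each compact set of possibilities allowed by her assumption, some system typically succeeds. She does not escape the conclusion of Oakes, even if she assumes that every pattern will occur just as often as it would in coin tossing.

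On the other hand, one need not have any prior attachment to topology in order to care about typicality. The quantity $v(A)$ records what can be guaranteed, and its definition mentions neither measure nor category. A statistician would expect to compute it by looking for unfavourable priors, and for randomized forecasts that approach works \citep{Hart}. For deterministic forecasts it cannot work, since against any prior the corresponding Bayesian system has error zero almost surely \citep{Dawid82}. Proposition~\ref{minimax} says that looking for unfavourable compact sets gives the right answer, for every analytic hypothesis and every finite set of selection rules. Whatever its bearing on credence, typical error measures exactly what a deterministic forecaster cannot guarantee against.

\end{document}
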